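\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\TL}{T_{LRST}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A short proof of the power and sample size formulas for the longitudinal rank sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials in neurodegenerative disease follow several outcomes over many visits, and the Longitudinal Rank Sum Test (LRST) combines them in one comparison. Ghosh, Xu and Luo gave closed formulas for its power and sample size. This article proves these formulas from one orthogonality calculation, the triangle inequality and the central limit theorem for bounded independent variables. The standard error of the LRST is treated as the length of a vector, so no limit theorem for U-statistics or covariance estimators is needed. The same argument covers null, local and fixed alternatives, and allows the numbers of visits and outcomes to grow. Exact examples show that some distributional claims made alongside the formulas are false as printed, and corrected versions are proved.
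\end{abstract}

\section{Introduction}

Clinical trials in Alzheimer's and Parkinson's disease record cognitive, functional and motor scores repeatedly, and often need a single verdict on all of them. The Longitudinal Rank Sum Test (LRST) of Xu et al.\ \cite{xu} supplies one, extending the rank-sum procedures of O'Brien \cite{obrien} and Huang et al.\ \cite{huang} to repeated visits. To plan a trial around this test one must know its power. The main theorem of Ghosh et al.\ \cite[Theorem 2]{ghosh} gives a normal approximation to the statistic and a closed formula for the power, which they invert to obtain the sample size.

Their proof uses the multivariate U-statistic limit theorem of \cite{xu}, derives limit laws for the entries of the estimated covariance matrix, deduces consistency, and applies Slutsky's theorem. The shortest earlier route known to us comes from the classical literature and has three stages. First, the rank sum is written as a scalar two-sample U-statistic, as in Ramchandani et al.\ \cite{ram}, and shown to be asymptotically normal by projection \cite{hoeffding,lehmann}. Second, the variance estimator is shown to be consistent \cite{sen,arvesen,bm}. Third, Slutsky's theorem is applied to the ratio, with a separate argument when the noncentrality is unbounded. Chang et al.\ \cite{chang} obtain much finer approximations for Studentized two-sample U-statistics by a more delicate analysis.

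The proof given here keeps the projection and removes the need for separate second and third stages. The standard error is the length of a vector, so its error is controlled by a \emph{linear} function of the projection terms. The orthogonality that handles the numerator therefore handles the denominator too, and the variance estimator is never expanded. The rejection rule is linear in the numerator and denominator, so no ratio has to be analysed and no cases arise.

The individual devices are known. The decomposition is Hoeffding's \cite{hoeffding}. Comparing estimated and true projections in mean square goes back to Sen \cite{sen}, whose work is the closest to ours together with that of Brunner and Munzel \cite{bm}. The expression of the variance estimator through row and column means appears in DeLong et al.\ \cite{delong} and has recently been revisited by Oku \cite{oku}. The bound for the length of a vector with independent coordinates is standard \cite[Section 3.1]{vershynin}, and clearing a random denominator is familiar from Fieller \cite{fieller}.

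Combining these devices, this article provides: (1) two finite-sample inequalities with absolute constants, (2) a short deduction of the power and sample size formulas from them, and (3) counterexamples to, and replacements for, the claims of \cite{ghosh} on unit variance at a fixed alternative, on the covariance estimators and on estimated power. Item (3) is not used in (1) or (2).

Section~\ref{sec:methods} defines the test and states the results, Section~\ref{sec:examples} works out the examples, and Section~\ref{sec:conclusion} concludes. The whole proof of the power theorem is in Appendices~\ref{app:bounds} and~\ref{app:power}.

\section{Methods}\label{sec:methods}

\subsection{Overview of the longitudinal rank sum test}

Each subject contributes a vector in $\mathbb R^{TK}$, whose coordinate $p=(t,k)$ is outcome $k$ at visit $t$. The control vectors $x_1,\dots,x_{n_x}$ are copies of $X$, the treatment vectors $y_1,\dots,y_{n_y}$ are copies of $Y$, and all of these vectors are independent. Dependence within a subject is arbitrary. Put
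\[
N=n_x+n_y,\qquad \lambda=\frac{n_x}{n_y},\qquad \delta=\frac1{n_x}+\frac1{n_y}.
\]
We write $|\cdot|$ for Euclidean length, $\|Z\|_2=(EZ^2)^{1/2}$, and $\Phi,\phi$ for the standard normal distribution function and density.

\subsubsection{Treatment effect and test statistic}

The overall effect $\bar\theta$ is the average over $p$ of $\theta_p=P(X_p<Y_p)-P(X_p>Y_p)$. Let $F_p(s)=P(X_p<s)+\frac12P(X_p=s)$, define $G_p$ likewise from $Y_p$, and set
\[
c_{pq}=\Cov\{G_p(X_p),G_q(X_q)\},\qquad d_{pq}=\Cov\{F_p(Y_p),F_q(Y_q)\}.
\]
The $T\times T$ matrix $\bm C$ has entries $C_{t_1t_2}=K^{-2}\sum_{k_1,k_2}c_{(t_1,k_1)(t_2,k_2)}$, and $\bm D$ is formed from $d$ in the same way. With $\bm J$ the vector of $T$ ones, let
\[
\bm\Sigma=\frac{1+\lambda}{\lambda}(\bm C+\lambda\bm D),\qquad
\sigma^2=\frac{4\bm J^\top\bm\Sigma\bm J}{NT^2}
=\frac4{T^2}\left(\frac{\bm J^\top\bm C\bm J}{n_x}+\frac{\bm J^\top\bm D\bm J}{n_y}\right).
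\]
The estimators $\hat c_{pq}$, $\hat d_{pq}$, $\hat{\bm C}$, $\hat{\bm D}$, $\hat{\bm\Sigma}$ and $\hat\sigma$ are obtained by replacing the laws of $X$ and $Y$ with the two empirical laws. When the arms have no ties with each other, these are exactly the quantities in \cite{ghosh}. Otherwise a tie counts one half, as in the mid-rank computation of \cite[Section 2.2]{xu}. Section~\ref{ex:ties} shows why this convention is needed.

Rank each coordinate in the pooled sample, and let $\bar R_{x\cdots}$ and $\bar R_{y\cdots}$ be the mid-ranks of the two arms averaged over subjects and coordinates. With $\hat\theta=2(\bar R_{y\cdots}-\bar R_{x\cdots})/N$, the statistic is
\[
\TL=\frac{\bar R_{y\cdots}-\bar R_{x\cdots}}{\sqrt{N\bm J^\top\hat{\bm\Sigma}\bm J/T^2}}=\frac{\hat\theta}{\hat\sigma}.
\]
It may be given any value when $\hat\sigma=0$. The test rejects $\bar\theta=0$ in favour of $\bar\theta>0$ when $\TL>z_\alpha=\Phi^{-1}(1-\alpha)$.

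\subsubsection{The standard error as a length}

Score a pair of subjects by
\[
h(x,y)=\frac1{TK}\sum_p\sgn(y_p-x_p)\in[-1,1],
\]
so that $\bar\theta=Eh(X,Y)$. Define $a$, $b$ and $r$ by
\begin{equation}\label{eq:decomp}
\begin{gathered}
a(x)=Eh(x,Y)-\bar\theta,\qquad b(y)=Eh(X,y)-\bar\theta,\\
h(x,y)=\bar\theta+a(x)+b(y)+r(x,y).
\end{gathered}
\end{equation}
Write $h_{ij},a_i,b_j,r_{ij}$ for the values at the subjects $x_i,y_j$, and let a dot denote an average over an index. Consider two vectors in $\mathbb R^N$, with one coordinate per subject:
\[
\bm\xi=\left(\Big(\frac{a_i}{n_x}\Big)_i,\Big(\frac{b_j}{n_y}\Big)_j\right),\qquad
\hat{\bm\xi}=\left(\Big(\frac{h_{i\cdot}-h_{\cdot\cdot}}{n_x}\Big)_i,\Big(\frac{h_{\cdot j}-h_{\cdot\cdot}}{n_y}\Big)_j\right).
\]
The coordinates $\xi_l$ of $\bm\xi$ are independent, have mean zero, and satisfy $|\xi_l|\le2\delta$. Unwinding the definitions (Appendix~\ref{app:ident}) gives
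\begin{equation}\label{eq:ident}
\hat\theta=h_{\cdot\cdot},\qquad \sigma^2=E|\bm\xi|^2,\qquad \hat\sigma=|\hat{\bm\xi}|.
\end{equation}

\subsection{Power and sample size calculation}

\subsubsection{Finite-sample properties of the estimators}

Up to errors of order $\delta$, the numerator of $\TL$ is a sum of independent terms and the denominator is a constant.

\begin{theorem}\label{thm:bounds}
For all $n_x,n_y,T,K\ge1$ and all laws of $X$ and $Y$,
\[
\Big\|\hat\theta-\bar\theta-\sum_{l=1}^N\xi_l\Big\|_2\le\frac\delta2,
\qquad
\|\hat\sigma-\sigma\|_2\le3\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:bounds}. Given \eqref{eq:ident}, it uses no property of $h$ except $|h|\le1$.

\subsubsection{Power calculation}

Limits are taken along a sequence of trials, whose index is suppressed. The laws of $X$ and $Y$, and also $T$, $K$ and $\lambda$, may change along the sequence. The noncentrality is
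\[
\mu=\frac{\bar\theta}{\sigma}=\frac{T\sqrt N\,\bar\theta}{2\sqrt{\bm J^\top\bm\Sigma\bm J}}.
\]

\begin{theorem}\label{thm:power}
Suppose that $\sigma>0$ and $\delta/\sigma\to0$. For every sequence of thresholds $z$ with $z\delta/\sigma\to0$, and in particular for every fixed $z$,
\begin{equation}\label{eq:main}
P(\TL>z)-\Phi(\mu-z)\to0.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] The power of the LRST is $\mathcal P+o(1)$, where
\[
\mathcal P=\Phi(\mu-z_\alpha)=\Phi\left(\frac{\bar\theta}{\sqrt{4(1+\lambda)\bm J^\top(\bm C+\lambda\bm D)\bm J/(N\lambda T^2)}}-z_\alpha\right).
\]
\item[(b)] If also $\bar\theta\delta/\sigma^2\to0$, then $\TL-\mu\dto\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:power}. To compare with \cite{ghosh}, consider the conditions
\begin{equation}\label{eq:standard}
N\to\infty,\qquad \lambda\to\lambda_0\in(0,\infty),\qquad \liminf\bm J^\top\bm\Sigma\bm J/T^2>0.
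\end{equation}
They contain the setting of that paper: for fixed laws, the last condition says only that the denominator in $\mathcal P$ is nonzero. Under \eqref{eq:standard}, $\delta\to0$ and
\[
\frac{\delta}{\sigma^2}=\frac{(1+\lambda)^2T^2}{4\lambda\,\bm J^\top\bm\Sigma\bm J}
\]
is bounded, so $\delta/\sigma\to0$. The power formula, and the $\mathcal N(\mu,1)$ approximation at every fixed threshold, therefore hold with no restriction on $\bar\theta$. This is Theorem~2 of \cite{ghosh}. (The mean printed in that theorem has a stray $T^2$ under the square root. Equation~(2) of that paper, its proof and its power formula all use $\mu$.)

The normal approximation can also be read in the stronger, centred sense of (b). Under \eqref{eq:standard} this holds whenever $\bar\theta\to0$, however slowly. For fixed $\bar\theta\ne0$ it is false in general (Section~\ref{ex:fixed}), and Theorem~\ref{thm:fixed} gives the correct limit.

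\subsubsection{Sample size calculation}

\begin{theorem}\label{thm:size}
Let $\bar\theta>0$, $\sigma>0$ and $\alpha<\pi<1$. Then $\mathcal P\ge\pi$ if and only if
\[
N\ge N^*=\frac{4(1+\lambda)}{\lambda T^2}\left[\frac{\Phi^{-1}(\pi)+z_\alpha}{\bar\theta}\right]^2\bm J^\top(\bm C+\lambda\bm D)\bm J.
\]
If $\delta/\sigma\to0$ and $N/N^*\to\gamma\in(0,\infty)$, the actual power converges. Its limit is below, equal to or above $\pi$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.
\end{theorem}

The proof is in Appendix~\ref{app:size}.

\subsection{Practical estimation of power}

Ghosh et al.\ also state limit laws for the covariance estimators and for estimated power \cite[Theorems 1 and 4]{ghosh}. Neither is needed above. Both require correction, which Theorem~\ref{thm:bounds} supplies.

Let $a^{(p)},b^{(p)},r^{(p)}$ be the terms of \eqref{eq:decomp} for the single score $\sgn(y_p-x_p)$. Define the mean-zero functions
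\begin{align*}
u_{pq}(y)&=E\big[a^{(p)}(X)r^{(q)}(X,y)+a^{(q)}(X)r^{(p)}(X,y)\big],\\
w_{pq}(x)&=E\big[b^{(p)}(Y)r^{(q)}(x,Y)+b^{(q)}(Y)r^{(p)}(x,Y)\big].
\end{align*}
Let $u$ and $w$ be their averages over all $(p,q)$, and put $v=n_x\sigma^2=\Var a(X)+\lambda\Var b(Y)$.

\begin{theorem}\label{thm:fixed}
Fix $T$, $K$ and the laws of $X$ and $Y$, and assume \eqref{eq:standard}. Limiting variances below are evaluated at $\lambda=\lambda_0$.
\begin{enumerate}
\item[(a)] For all $p,q$,
\begin{align*}
4\hat c_{pq}&=\frac1{n_x}\sum_ia^{(p)}_ia^{(q)}_i+\frac1{n_y}\sum_ju_{pq}(y_j)+O_P(\delta),\\
4\hat d_{pq}&=\frac1{n_y}\sum_jb^{(p)}_jb^{(q)}_j+\frac1{n_x}\sum_iw_{pq}(x_i)+O_P(\delta).
\end{align*}
Hence all the variables $\sqrt N(\hat c_{pq}-c_{pq})$ and $\sqrt N(\hat d_{pq}-d_{pq})$ have a joint centred normal limit, possibly singular.
\item[(b)] $\TL-\mu\dto\mathcal N(0,\tau^2)$, where $\tau^2=\{\Var f(X)+\lambda\Var g(Y)\}/v$ and
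\[
f=a-\frac{\bar\theta}{2v}(a^2+\lambda w),\qquad g=b-\frac{\bar\theta}{2v}(\lambda b^2+u).
\]
\end{enumerate}
\end{theorem}

Suppose now that the $N$ observed subjects are used to plan a trial of size $N_0$ with the same allocation ratio. The power formula and its plug-in estimate are
\[
\mathcal P_0=\Phi\big(\sqrt{N_0/N}\,\mu-z_\alpha\big),\qquad
\hat{\mathcal P}_0=\Phi\big(\sqrt{N_0/N}\,\TL-z_\alpha\big).
\]

\begin{corollary}\label{cor:est}
(a) In the setting of Theorem~\ref{thm:fixed}, fix $N_0$ and let $\mu_0=\lim\sqrt{N_0/N}\,\mu$. Then
\[
\sqrt N(\hat{\mathcal P}_0-\mathcal P_0)\dto\mathcal N\big(0,\;N_0\,\phi(\mu_0-z_\alpha)^2\tau^2\big).
\]
(b) In the setting of Theorem~\ref{thm:power}, let $N_0=N$ and $\mu\to\mu_0\in\mathbb R$. Then $\hat{\mathcal P}_0\dto\Phi(Z+\mu_0-z_\alpha)$, where $Z\sim\mathcal N(0,1)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:fixed}. The estimator in \cite[Theorem 4]{ghosh} is the case $N_0=N$. Its limit in (b) is bounded and nondegenerate, so in that regime it is neither consistent nor asymptotically normal. This is the known defect of observed power \cite{hoenig}.

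\section{Analytical Examples}\label{sec:examples}

Three exactly solvable cases show that the departures from \cite{ghosh} made above are necessary. The ratio $\lambda$ is fixed throughout.

\subsection{Variance of the statistic at a fixed alternative}\label{ex:fixed}

Take $T=K=1$ and $0<\bar\theta<1$. Let $X$ be uniform on $(0,1)$. Let $Y$ be uniform on $(1,2)$ with probability $(1+\bar\theta)/2$, and uniform on $(-1,0)$ otherwise. Then $h_{ij}=\sgn y_j$, so $\hat\theta$ is a mean of $n_y$ independent signs, each of variance $1-\bar\theta^2$. By \eqref{eq:ident},
\[
\TL-\mu=\sqrt{n_y}\,\{\psi(\hat\theta)-\psi(\bar\theta)\},\qquad \psi(s)=s/\sqrt{1-s^2},
\]
whenever $|\hat\theta|<1$. Since $\psi'(s)=(1-s^2)^{-3/2}$, the delta method gives a normal limit with variance $(1-\bar\theta^2)^{-2}>1$. The extra hypothesis in Theorem~\ref{thm:power}(b) therefore cannot be dropped.

\subsection{Limit law of the variance components}\label{ex:cd}

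Take $T=K=1$, with $X$ and $Y$ both uniform on $(0,1)$. Then $a(x)=1-2x$, $b(y)=2y-1$ and $c=d=1/12$. Integration gives $E[a(X)h(X,y)]=2y(1-y)$, so $u(y)=4y(1-y)-\frac23=\frac13-b(y)^2$. Likewise $w=\frac13-a^2$. By Theorem~\ref{thm:fixed}(a),
\[
\hat c-c=\Delta+O_P(\delta),\qquad \hat d-d=-\Delta+O_P(\delta),\qquad
\Delta=\frac1{4n_x}\sum_ia_i^2-\frac1{4n_y}\sum_jb_j^2 .
\]
Here $\Var(a_i^2)=\Var(b_j^2)=4/45$. Thus the limit law of $\sqrt{n_x}(\hat c-c)$ has variance $(1+\lambda)/180$, and the two estimators have asymptotic correlation $-1$. Theorem~1 of \cite{ghosh} asserts variance $1/180$ and asymptotic independence.

\subsection{Ties}\label{ex:ties}

Add to the previous example a visit at which every subject has the value $0$, so that $T=2$. With half weights, $\bm J^\top\hat{\bm C}\bm J$ and $\bm J^\top\hat{\bm D}\bm J$ are unchanged and tend to $1/12$. The estimators printed in \cite{ghosh} use strict inequalities, and at the new visit they are centred at $1/2$. Each of the two matrices then gains a diagonal entry $1/4$ and zero off-diagonal entries, so both sums tend to $1/3$. The resulting statistic has null limit $\mathcal N(0,1/4)$, not $\mathcal N(0,1)$.

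\section{Conclusion}\label{sec:conclusion}

The power and sample size formulas of Ghosh et al.\ are asymptotically correct, and they follow from the two inequalities of Theorem~\ref{thm:bounds}. The numbers of visits and outcomes, and the dependence among them, enter only through $\bar\theta$ and $\sigma$. Since the proof uses only $|h|\le1$, it also applies to fixed weights on the outcomes and to any other bounded pairwise score, with $\hat\theta$ and $\hat\sigma$ defined by \eqref{eq:ident}. In practice, Corollary~\ref{cor:est} calls for caution when power is estimated from a data set no larger than the planned trial. Missing visits and data-dependent weights are not covered here.

\appendix

\section{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

\subsection{The identities \eqref{eq:ident}}\label{app:ident}

The mid-rank of a value $s$ among $N$ pooled values $s'$ is $\frac{N+1}2+\frac12\sum_{s'}\sgn(s-s')$. When this is averaged over one arm, the signs within that arm cancel. Hence $\bar R_{y\cdots}=\frac{N+1}2+\frac{n_x}2h_{\cdot\cdot}$ and $\bar R_{x\cdots}=\frac{N+1}2-\frac{n_y}2h_{\cdot\cdot}$, which gives $\hat\theta=h_{\cdot\cdot}$. Next,
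\[
Eh(x,Y)=1-\frac2{TK}\sum_pG_p(x_p),\qquad Eh(X,y)=\frac2{TK}\sum_pF_p(y_p)-1.
\]
So $\Var a(X)=4\bm J^\top\bm C\bm J/T^2$ and $\Var b(Y)=4\bm J^\top\bm D\bm J/T^2$, and therefore
\[
\sigma^2=\frac{\Var a(X)}{n_x}+\frac{\Var b(Y)}{n_y}=E|\bm\xi|^2.
\]
Under the empirical laws, $a_i$ and $b_j$ become $h_{i\cdot}-h_{\cdot\cdot}$ and $h_{\cdot j}-h_{\cdot\cdot}$, and the first equality reads $\hat\sigma^2=|\hat{\bm\xi}|^2$.

\subsection{The two inequalities}

Each of $a_i$, $b_j$ and $r_{ij}$ integrates to zero over any one subject that it involves. Given two distinct members of the family $\{1,a_i,b_j,r_{ij}\}$, some subject occurs in exactly one of them, so they are orthogonal. In particular $\bar\theta^2+Ea_i^2+Eb_j^2+Er_{ij}^2=Eh_{ij}^2\le1$.

By \eqref{eq:decomp}, $\hat\theta-\bar\theta-\sum_l\xi_l=r_{\cdot\cdot}$. Orthogonality gives $Er_{\cdot\cdot}^2\le1/(n_xn_y)\le\delta^2/4$, which is the first inequality.

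In the same way,
\begin{equation}\label{eq:e}
\begin{gathered}
e_i:=h_{i\cdot}-h_{\cdot\cdot}-a_i=r_{i\cdot}-r_{\cdot\cdot}-a_\cdot\,,\\
Ee_i^2=\Big(1-\frac1{n_x}\Big)\frac{Er_{11}^2}{n_y}+\frac{Ea_1^2}{n_x}\le\delta,
\end{gathered}
\end{equation}
and symmetrically for the columns. Summing over subjects, $E|\hat{\bm\xi}-\bm\xi|^2\le\delta/n_x+\delta/n_y=\delta^2$.

If $\sigma>0$, independence and $|\xi_l|\le2\delta$ give
\[
E(|\bm\xi|-\sigma)^2\le\frac{E(|\bm\xi|^2-\sigma^2)^2}{\sigma^2}
=\frac{\sum_l\Var(\xi_l^2)}{\sigma^2}\le\frac{4\delta^2\sum_lE\xi_l^2}{\sigma^2}=4\delta^2,
\]
and if $\sigma=0$ the left side is zero. By the triangle inequality,
\[
|\hat\sigma-\sigma|\le|\hat{\bm\xi}-\bm\xi|+\big||\bm\xi|-\sigma\big|,
\]
so $\|\hat\sigma-\sigma\|_2\le\delta+2\delta$. \qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

We use the bounded case of Lindeberg's theorem \cite[Theorem 27.2]{billingsley}: sums of independent centred variables with total variance $1$ converge in law to $\mathcal N(0,1)$ if the summands are bounded by constants whose maximum tends to $0$. As $|\xi_l|/\sigma\le2\delta/\sigma\to0$, it applies to $W=\sum_l\xi_l/\sigma$. Put
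\[
V=\frac{(\hat\theta-\bar\theta)-z(\hat\sigma-\sigma)}{\sigma}.
\]
By Theorem~\ref{thm:bounds}, $\|V-W\|_2\le(\frac12+3|z|)\delta/\sigma\to0$. Hence $V\dto\mathcal N(0,1)$, and the distribution functions converge uniformly because $\Phi$ is continuous. By Chebyshev's inequality, $P(\hat\sigma=0)\le9\delta^2/\sigma^2\to0$. Outside that event,
\[
\TL>z\iff\hat\theta-z\hat\sigma>0\iff V>z-\mu .
\]
This proves \eqref{eq:main}. For (a), take $z=z_\alpha$. For (b), take $z=\mu+s$ with $s$ fixed, which is allowed because $\mu\delta/\sigma=\bar\theta\delta/\sigma^2\to0$. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

By definition, $\mu=\sqrt{N/N^*}\,\{\Phi^{-1}(\pi)+z_\alpha\}$, and the factor in braces is positive because $\pi>\alpha$. So $\mathcal P$ is a continuous, strictly increasing function of $N/N^*$ that equals $\pi$ at $1$. This gives the first claim, and with Theorem~\ref{thm:power}(a) the second. \qed

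\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:est}}\label{app:fixed}

\subsection{Variance components}

Define $e_i^{(p)}$ by \eqref{eq:e} for the score $\sgn(y_p-x_p)$. Since $a^{(p)}(x)=1-\theta_p-2G_p(x_p)$, we have $4c_{pq}=E[a^{(p)}(X)a^{(q)}(X)]$. The empirical version of this identity is
\[
4\hat c_{pq}=\frac1{n_x}\sum_i\big(a_i^{(p)}+e_i^{(p)}\big)\big(a_i^{(q)}+e_i^{(q)}\big).
\]
By \eqref{eq:e} and the Cauchy--Schwarz inequality, the average of $e_i^{(p)}e_i^{(q)}$ is $O_P(\delta)$. A cross term equals
\[
\frac1{n_x}\sum_ia_i^{(p)}e_i^{(q)}
=\frac1{n_xn_y}\sum_{i,j}a_i^{(p)}r_{ij}^{(q)}-a_\cdot^{(p)}\big(r_{\cdot\cdot}^{(q)}+a_\cdot^{(q)}\big).
\]
The last product is $O_P(\delta)$, since each factor has second moment at most $\delta$. The score $a^{(p)}(x)r^{(q)}(x,y)$ is bounded by $8$ and integrates to zero over $y$, so its mean and its $x$-projection vanish. Apply the first inequality of Theorem~\ref{thm:bounds} to this score divided by $8$. It shows that the double average equals
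\[
\frac1{n_y}\sum_jE\big[a^{(p)}(X)r^{(q)}(X,y_j)\mid y_j\big]+O_P(\delta).
\]
Adding the cross term with $p$ and $q$ exchanged gives the expansion of $\hat c_{pq}$. That of $\hat d_{pq}$ follows by exchanging the arms. The leading terms are means of bounded i.i.d.\ vectors from two independent samples, with total expectations $4c_{pq}$ and $4d_{pq}$. Since $\sqrt N\delta\to0$, the multivariate central limit theorem completes Theorem~\ref{thm:fixed}(a).

\subsection{The statistic and the estimated power}

Let $\hat v=n_x\hat\sigma^2$, which is the average of $4(\hat c_{pq}+\lambda\hat d_{pq})$ over $(p,q)$. By part (a),
\[
\hat v=\frac1{n_x}\sum_i(a^2+\lambda w)(x_i)+\frac1{n_y}\sum_j(\lambda b^2+u)(y_j)+O_P(\delta),
\]
and the two means have total expectation $v$. Thus $\hat v-v$ is $O_P(N^{-1/2})$, as is $\hat\theta-\bar\theta$ by Theorem~\ref{thm:bounds}. Also $v$ has a positive limit. Taylor's formula for $\TL=\sqrt{n_x}\,\hat\theta/\sqrt{\hat v}$ gives
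\begin{align*}
\TL-\mu&=\sqrt{\frac{n_x}v}\Big\{\hat\theta-\bar\theta-\frac{\bar\theta}{2v}(\hat v-v)\Big\}+o_P(1)\\
&=\sqrt{\frac{n_x}v}\Big\{\frac1{n_x}\sum_i[f(x_i)-Ef(X)]+\frac1{n_y}\sum_j[g(y_j)-Eg(Y)]\Big\}+o_P(1).
\end{align*}
The functions $f$ and $g$ are combinations of fixed bounded functions with convergent coefficients, so the central limit theorem gives Theorem~\ref{thm:fixed}(b).

For Corollary~\ref{cor:est}(a), the mean value theorem gives
\[
\sqrt N(\hat{\mathcal P}_0-\mathcal P_0)=\sqrt{N_0}\,\{\phi(\mu_0-z_\alpha)+o_P(1)\}\,(\TL-\mu),
\]
and Theorem~\ref{thm:fixed}(b) applies. For Corollary~\ref{cor:est}(b), $\mu\delta/\sigma\to0$, so Theorem~\ref{thm:power}(b) gives $\TL\dto Z+\mu_0$. The claim follows because $\hat{\mathcal P}_0=\Phi(\TL-z_\alpha)$ and $\Phi$ is continuous. \qed

\end{document}
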